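\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ent}{\mathsf{h}}

\title{Measure-Preserving AdaBoost Is at Most Half Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how random AdaBoost can be as a measure-preserving dynamical system. For every deterministic weak learner on $n$ examples, every invariant measure has Kolmogorov--Sinai entropy at most $\frac12\log n$. The entropy is also at most half that of a single selected hypothesis. We construct training sets on which Optimal AdaBoost attains $\frac12\log n-O(\log\log n)$ without ties. We also settle the conjecture that Optimal AdaBoost is measure-preserving. An invariant measure always exists, but the limiting distribution of an actual run need not be invariant under any tie-breaking rule, even when the run never meets a tie. The hypotheses of such a run can have entropy rate linear in $n$.
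\end{abstract}

\section{Introduction}

The \emph{ergodic hypothesis} for AdaBoost goes back to Breiman \cite{breiman}. He suggested that the weight update preserves a measure, so that the algorithm eventually votes like a random forest drawn from that measure. Rudin, Daubechies and Schapire found stable cycles of the update \cite{rudin}, and Wang has recently shown that it does not always cycle \cite{wang}. Belanich and Ortiz obtained an invariant measure under a no-ties condition \cite{ortiz,ortizopen}. Snedeker \cite{snedeker} set out to prove that AdaBoost is measure-preserving in general, left that question open, and turned to the information content and entropy of the weights.

This work leaves open both whether the measure exists and how much randomness it can carry. We show that the entropy of the weights controls the entropy of the dynamics. The resulting bound is $\frac12\log n$ per round, although the learner may have exponentially many hypotheses to choose from (Theorem~\ref{thm:upper}). Optimal AdaBoost attains this bound to leading order (Theorem~\ref{thm:sharp}). The conjecture itself is true if it asks only for some invariant measure (Proposition~\ref{prop:exist}). It is false if the measure has to describe the run, which is what Breiman's argument needs (Theorems~\ref{thm:false} and~\ref{thm:linear}).

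\section{Preliminaries}

Fix examples $(x_i,y_i)_{i=1}^n$ and a class of $\pm1$-valued hypotheses. A hypothesis $h$ enters only through its \textbf{mistake dichotomy} $\eta=(y_ih(x_i))_{i=1}^n$, or equivalently its \textbf{error set} $\{i:\eta_i=-1\}$. Let $\C$ be the set of these dichotomies. Any set of sign vectors can occur, so we describe training sets by their error sets.

A \textbf{weight vector} $w$ is a probability vector on $[n]$. The \textbf{error} $\epsilon(w,\eta)$ is the weight of the error set. We assume that no error set is empty and that every $w$ admits some $\eta\in\C$ of error below $\frac12$. AdaBoost \cite{freund} starts from positive weights, uniform unless we say otherwise.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1: Optimal AdaBoost.} For $t=0,1,\dots$:
\begin{enumerate}
\item Choose $\eta_t\in\C$ minimizing $\epsilon(w_t,\eta)$, and let $\epsilon_t$ be its error.
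\item Set $\alpha_t=\frac12\log\frac{1-\epsilon_t}{\epsilon_t}$.
\item Set $w_{t+1,i}\propto w_{t,i}e^{-\alpha_t\eta_{t,i}}$.
\end{enumerate}
\end{minipage}}
\end{center}

We write $w_{t+1}=U_{\eta_t}(w_t)$. The map $U_\eta$ rescales the error set and its complement to weight $\frac12$ each, and is defined whenever $0<\epsilon(w,\eta)<1$. A \textbf{deterministic weak learner} is a Borel map $w\mapsto\eta(w)$. It is a \textbf{tie-breaking rule} if $\eta(w)$ always minimizes the error. A probability measure is \textbf{invariant} for the learner if $w\mapsto U_{\eta(w)}(w)$ is defined almost everywhere and preserves it.

A \textbf{stationary run} is a stationary process $(w_t,\eta_t)_{t\ge0}$ with $w_{t+1}=U_{\eta_t}(w_t)$. It is \textbf{optimal} if $\eta_t$ minimizes the error. Let $H$ denote Shannon entropy, in nats. The \textbf{Kolmogorov--Sinai entropy} of the run is
\[
\ent=\sup_Y\lim_{m\to\infty}\tfrac1m H(Y_0,\dots,Y_{m-1}),\qquad Y_t=Y(w_t,\eta_t),
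\]
where $Y$ ranges over Borel functions with finitely many values. In particular, $\ent$ bounds the entropy rate of the hypothesis sequence. The \textbf{tie entropy} is $\tau=H(\eta_0\mid w_0)$. An invariant measure of a deterministic weak learner gives a stationary run with $\tau=0$.

Three more quantities appear in our bound. The \textbf{collision entropy} of a weight vector is $H_2(w)=-\log\sum_iw_i^2$. The \textbf{rank} $d$ of a stationary run is the rank of $\E[\eta_0\eta_0^\top]$. Its \textbf{mean squared correlation} is
\[
\chi=\E\Big[\Big(\sum_iw_{1,i}\,\eta_{0,i}\,\eta'_i\Big)^2\Big]\le1,
\]
where $\eta'$ is independent of the run and distributed as $\eta_0$.

\section{Formal Results}

We begin with existence. The cycles below are those found in \cite{rudin} for hypotheses that each make one mistake. We observe that every training set contains one of them on a face of its simplex.

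\begin{proposition}\label{prop:exist}
Every training set has a measure that is invariant for all tie-breaking rules.
\end{proposition}
\begin{proof}
Let $V$ be a minimal set of examples meeting every error set, and let $k=|V|$. Weak learning for the uniform weights on $V$ gives $k\ge3$. By minimality, for each $i\in V$ some error set meets $V$ in exactly $\{i\}$.

Let $\beta>1$ solve $\beta^{k-1}=1+\beta+\dots+\beta^{k-2}$. Put weights proportional to $1,\beta,\dots,\beta^{k-1}$ on $V$, and zero elsewhere. Within $V$, an optimal hypothesis errs only on the lightest example. Up to normalization, the update replaces that weight by $\beta+\dots+\beta^{k-1}=\beta^k$. So the weights are permuted cyclically, and the uniform measure on this orbit is invariant.
\end{proof}

This measure may be unrelated to a given run. The run itself is described by the following limits.

\begin{proposition}\label{prop:limit}
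For a run of Optimal AdaBoost, consider the empirical distribution of its first $m$ time shifts. Every weak limit point as $m\to\infty$ is an optimal stationary run. Suppose also that the rounds whose two smallest errors differ by less than $\delta$ have upper density tending to $0$ as $\delta\to0$. Then every such limit has $\tau=0$.
\end{proposition}
\begin{proof}
A round multiplies every weight by at least $\frac12$, and leaves the chosen dichotomy with error $\frac12$. Among any $|\C|+1$ consecutive rounds some dichotomy is chosen twice. At the second choice the minimum error is at least $2^{-|\C|}$. Hence $4^{-|\C|}\le\epsilon_t\le\frac12$ for $t\ge|\C|$. In this range optimality and the update equation are closed conditions, so they pass to the limit, which is shift invariant. Under the extra assumption, the portmanteau theorem gives ties probability zero.
\end{proof}

Following \cite{snedeker}, we now use the information content $-\log w_i$ as a coordinate. Fix $V\subseteq[n]$. For $x\in\R^n$, let $w(x)$ be the weight vector proportional to $e^{-x_i}$ on $V$ and zero elsewhere.

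\begin{lemma}\label{lem:derivative}
Suppose that $\eta$ takes both signs on $V$. Put
\[
\Psi_\eta(x)=x+\alpha(x)\eta,\qquad
\alpha(x)=\frac12\log\frac{\sum_{i\in V:\eta_i=1}e^{-x_i}}{\sum_{i\in V:\eta_i=-1}e^{-x_i}}.
\]
Then $w':=U_\eta(w(x))$ equals $w(\Psi_\eta(x))$, and
\[
D\Psi_\eta(x)=I-\eta f^\top,\qquad f_i=\eta_iw'_i,\qquad f^\top\eta=1.
\]
The first and second derivatives of $\Psi_\eta$ are bounded on $\R^n$.
\end{lemma}
\begin{proof}
The first claim is the update rule. For $i\in V$ we have
\[
w'_i=\frac{e^{-x_i}}{2\sum_{j\in V:\eta_j=\eta_i}e^{-x_j}},
\]
so $\partial_i\alpha=-\eta_iw'_i$. The derivatives of $w'_i$ are polynomials in the entries of $w'$, and are therefore bounded.
\end{proof}

Thus the derivative of a round is an oblique projection with a one-dimensional kernel. Such a map stretches at most one direction.

\begin{lemma}\label{lem:stretch}
Let $\Sigma$ be positive definite, and give $\R^n$ the norm $|v|^2=v^\top\Sigma^{-1}v$. Let $\Lambda(A)$ be the product of the singular values of $A$ that exceed $1$. Then $\Lambda(AB)\le\Lambda(A)\Lambda(B)$, and if $f^\top\eta=1$,
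\[
\Lambda(I-\eta f^\top)^2=(\eta^\top\Sigma^{-1}\eta)(f^\top\Sigma f).
\]
\end{lemma}
\begin{proof}
We have $\Lambda(A)=\max_{k\ge0}\|\wedge^kA\|$, which is submultiplicative. For the formula, change coordinates so that $\Sigma=I$. If $\eta$ and $f$ are parallel, both sides equal $1$. Otherwise the map preserves their span and is the identity on its orthogonal complement. On the span it has rank one and squared Frobenius norm $2-2f^\top\eta+|\eta|^2|f|^2=|\eta|^2|f|^2\ge1$.
\end{proof}

We pass from stretching to entropy by Ruelle's covering argument \cite{ruelle}. We give it in full, since our map is discontinuous and our coordinates are unbounded.

\begin{theorem}\label{thm:upper}
Every stationary run, optimal or not, satisfies
\[
\ent\le\tau+\frac12\min\Big\{\log n-\E H_2(w_0),\ \ H(\eta_0)+\log\chi,\ \ \log d+\log\chi\Big\}.
\]
\end{theorem}
\begin{proof}
Fix $\Sigma$, and put $f_i=\eta_{0,i}w_{1,i}$ and $J=\E\log\Lambda(I-\eta_0f^\top)$. We first prove $\ent\le\tau+J$.

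The support $V$ of $w_t$ does not change with $t$. Let $u_t$ equal $-\log w_t$ on $V$ and $0$ elsewhere. Let $Q_t$ record $V$ and the dyadic cube of side $\delta$ containing $u_t$. Fix $m$. Given $V$ and $\eta_0,\dots,\eta_{m-1}$, we obtain $u_m$ from $u_0$ by applying $\Psi=\Psi_{\eta_{m-1}}\circ\dots\circ\Psi_{\eta_0}$ and then renormalizing. Renormalization is $2$-Lipschitz in the sup norm.

For $\delta$ small in terms of $m$, the map $\Psi$ is within $\delta$ of its linearization at $u_0$ on the whole cube. So the image of the cube meets at most $C\Lambda(D\Psi(u_0))$ cubes, where $C$ depends only on $n$ and $\Sigma$. The two lemmas and stationarity give
\[
H(Q_m\mid Q_0,\eta_0,\dots,\eta_{m-1})\le\log C+mJ.
\]
Let $Y$ have finitely many values, and refine it so that $Y_t$ determines $\eta_t$. The chain rule over $k$ blocks of length $m$ yields
\begin{equation}\label{eq:chain}
H(Y_0,\dots,Y_{km-1}\mid Q_0)\le k\big(H(Y_0,\dots,Y_{m-1}\mid Q_0)+\log C+mJ\big).
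\end{equation}
Conditioning on $Q_0$ changes the left side by $o(k)$. Indeed, for each $\zeta>0$, finitely many values of $Q_0$ carry probability $1-\zeta$, so the mutual information is at most $O_\zeta(1)+O(\zeta km)$.

Divide \eqref{eq:chain} by $km$, let $k\to\infty$, and then let $\delta\to0$. By martingale convergence,
\[
H(Y_0,\dots,Y_{m-1}\mid Q_0)\longrightarrow H(\eta_0,\dots,\eta_{m-1}\mid w_0)\le m\tau,
\]
because $w_0,\eta_0,\dots,\eta_{t-1}$ determine $w_t$. Letting $m\to\infty$ proves $\ent\le\tau+J$.

It remains to choose $\Sigma$. For $\Sigma=I$ we get $2J=\log n-\E H_2(w_1)$, which is the first bound. Now take $\Sigma=\E[\eta_0\eta_0^\top]+\zeta I$, and let $p$ be the law of $\eta_0$. Then
\[
\E[f^\top\Sigma f]\le\chi+\zeta,\qquad
\E[\eta_0^\top\Sigma^{-1}\eta_0]\le d,\qquad
\eta^\top\Sigma^{-1}\eta\le1/p(\eta).
\]
The last inequality follows from $\Sigma\succeq p(\eta)\eta\eta^\top$. Jensen's inequality and $\zeta\to0$ give the other two bounds.
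\end{proof}

\begin{corollary}\label{cor:half}
Every invariant measure of a deterministic weak learner has $\ent\le\frac12\log n$ and $\ent\le\frac12H(\eta_0)$.
\end{corollary}
\begin{proof}
Here $\tau=0$, $H_2\ge0$ and $\chi\le1$.
\end{proof}

A random forest drawing independently from the same law has entropy rate $H(\eta_0)$. For measure-preserving AdaBoost, at least half of that information is already contained in the earlier hypotheses.

We next show that $\frac12\log n$ is sharp. The idea is to store real numbers in the weight ratios of pairs of examples. A typical round makes one pair heavy enough to perturb $\alpha_t$, and this perturbation is added to many other pairs in a Hadamard pattern. Volume then grows by nearly $\sqrt n$ per round. The optimal choice of hypothesis later reduces the stored numbers modulo a constant. A separate clock makes the whole schedule optimal.

Let $\ell$ be a large integer, and set
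\begin{gather*}
L=\ell^2,\qquad a=L\log2,\qquad b=2^\ell-1,\qquad N=\ell b,\qquad R=4b,\\
\gamma=\ell^{-3},\qquad\kappa=\ell^{-6},\qquad\rho=\ell^{-15}.
\end{gather*}
Asymptotic notation refers to $\ell\to\infty$. A quantity is \textbf{negligible} if it is $O(N^C2^{-L/2})$ for an absolute constant $C$. We write $\approx$ for equality up to a negligible term.

Let $M_0$ be the $0/1$ matrix of inner products of the nonzero vectors of $\mathbb F_2^\ell$. Then $M_0M_0^\top=\frac{b+1}4(I+\mathbf1\mathbf1^\top)$. Let $M$ be block diagonal with $\ell$ copies of $M_0$. All its singular values are at least $\sqrt b/2$.

\begin{definition}\label{def:data}
The training set consists of $L$ identical \textbf{lanes}. A lane is made of pairs of examples $(i,+),(i,-)$. It has one \textbf{metronome} pair $i=0$, $12\ell$ \textbf{clock} pairs, and two banks of $N$ \textbf{register} pairs. Each hypothesis belongs to one lane and is given by a sign vector $\sigma$. Its error set consists of the examples $(i,\sigma_i)$ of that lane.

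The allowed sign vectors are those occurring in a schedule $\sigma(t)$ of period $2T$. The period has two \textbf{stages} of even length $T$. In each stage one bank is the \textbf{source} and the other the \textbf{target}, and the banks then exchange roles. A stage consists of a \textbf{rise} of $R$ steps, a \textbf{work period} of even length, and a \textbf{fold} of $R$ steps.

The work period contains \textbf{register reads} at times $t_1<\dots<t_N$, arranged in $\lceil N/\ell^2\rceil$ \textbf{bursts} of at most $\ell^2$ consecutive times. Each burst is followed by a \textbf{service}, which contains four \textbf{clock reads} for each clock pair. Clock reads are at distance at least $6$ from all other reads. All reads are at distance at least $6$ from the ends of the work period. We use gaps of bounded length, so that $T=N(1+O(1/\ell))$. The signs are as follows.
\begin{itemize}
\item The metronome has $\sigma_0(t)=(-1)^t$.
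\item Source register $i$ has sign $+1$ in the rise and $-1$ in the fold. In the work period its sign is $-(-1)^{t-t_i}$, reversed at the two times $t_i$ and $t_i+1$.
\item Target register $i$ has sign $(-1)^t$ before the fold, reversed at every $t_j$ with $M_{ij}=1$. In the fold the target signs are free, and all choices are included in $\C$.
\item Fix distinct words $c(t)\in\{\pm1\}^{2\ell}$ for $t\in\Z/2T\Z$. For each parity $e$ and each $j\in[2\ell]$ there are three clock pairs. At times $t\equiv e\pmod2$ and $t+1$, their signs are $c_j(t)$ and $-c_j(t)$. A read of one such pair, with sign $\xi$, occurs at a time $s\not\equiv e$ with $c_j(s-1)=c_j(s+1)=\xi$. It reverses the signs of that pair alone at $s$ and $s+1$.
\end{itemize}
The four reads of a clock pair in a service have signs $+,+,-,-$. Two of these with the same sign, at times $s$ and $s'$, are \textbf{mirrored}. This means that $c(s')=-c(s)$ and $c(s'+2)=-c(s+2)$, while $c(s'\pm1)$ is $c(s\pm1)$ with every bit except $j$ negated. The words can be chosen greedily, since $T=o(4^\ell)$.
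\end{definition}

There are $n=\Theta(\ell^32^\ell)$ examples. Some lane always has weight at most $1/L$, so weak learning holds. In the runs we construct, lane $\lambda\in\{0,\dots,L-1\}$ takes its step $t$ in round $Lt+\lambda$. Until the end of Theorem~\ref{thm:sharp}, $t$ denotes this lane time.

Give each pair a \textbf{height}, with $z_i(t+1)=z_i(t)+\sigma_i(t)$. At the start of a stage, the metronome has height $-\frac12$ and every register has height $\frac12$. A clock pair has height $0$ at the times of its own parity, except during its reads. For a clock pair put $z_i^*=1$ and $\kappa_i=\gamma$. For a register let $z_i^*\in\{R+\frac12,R+\frac32\}$ be its height when it is read, and put $\kappa_i=\kappa$.

The weights in a lane will have the form
\[
w(i,\pm)\propto m_ie^{\pm v_i},\qquad m_0=1,\qquad m_i=\kappa_ie^{-a(z_i^*+1/2)}\quad(i\ne0).
\]
AdaBoost preserves this form exactly. A round of the lane adds $\sigma_i\alpha$ to $v_i$, and a round of another lane changes only the common factor. The \textbf{offset} of a pair at the start of a stage is $v_i-az_i$.

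A \textbf{symbol} is a vector $k\in\Z^N$ with $\|k\|_\infty\le b$. It prescribes the free signs of the fold by
\[
\sigma_i(t)=-\operatorname{sign}(z_i(t)+2k_i).
\]
When the fold begins, $z_i+2k_i-\frac12$ is an even integer of absolute value at most $3b+1\le R$. So the fold ends with $z_i+2k_i=\frac12$. Target heights never exceed $2b+2$ in absolute value.

Let $\Omega=[\kappa/2,3\kappa/2]^N$. Index $y\in\Omega$ by the times $t_i$, and put $y_t=0$ at all other times. Define
\begin{align*}
X(y)_i&=\log\frac{e^{y_{t_i}}-1}{\kappa}-y_{t_i-2}+y_{t_i-1},\\
X'(y)_i&=\log\frac{e^{y_{t_i}}-1}{\kappa}-y_{t_i}+y_{t_i+1},\\
(Gy)_i&=\sum_jM_{ij}(-1)^{t_j}(y_{t_j}-y_{t_j-2}).
\end{align*}
The maps $X$ and $X'$ send $\Omega$ into $[-0.8,0.8]^N$ and are $(3/\kappa)$-Lipschitz in the Euclidean norm. The matrix $G$ is $M$ times a block diagonal matrix with one block per burst. Each block has determinant $\pm1$, and its inverse has entries in $\{0,\pm1\}$. Hence
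\begin{equation}\label{eq:G}
\|G^{-1}\|_2\le2\ell^2/\sqrt b,\qquad|\det G|\ge(\sqrt b/2)^N.
\end{equation}

\begin{definition}
An \textbf{admissible start} for a stage specifies a triple $(y,x,u)$ in each lane. The source offsets are $X(y)$ with $y\in\Omega$. The target offsets are $x\in[-1,1]^N$. The vector $u$ lists the clock offsets, each in $[-0.1,0.1]$, and two metronome deviations, each of absolute value at most $2^{-L/2}$. A metronome example with deviation $\delta$, due to be misclassified in round $r<2L$ of the stage, has weight $2^{r-2L}e^\delta$.
\end{definition}

These data determine all the weights. The other examples have total weight $O(n2^{-L})$, so normalizing the vector changes its logarithms negligibly.

\begin{lemma}\label{lem:stage}
Take an admissible start and a symbol $k$ in each lane, and apply the scheduled hypotheses for one stage. The new vector $u$ is admissible. In the coordinates of the next stage, the source and target banks end with offsets
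\[
\approx X'(y)\qquad\text{and}\qquad\approx x+Gy-2ak,
\]
respectively. If $\|x+Gy-2ak\|_\infty\le2$ in every lane, then every scheduled hypothesis is the unique optimal one.
\end{lemma}
\begin{proof}
Call $(0,\sigma_0(t))$ the \emph{current} metronome example. Define the \emph{pulse} $\phi_t\ge0$ by saying that the error at step $t$ is $e^{\phi_t}$ times the weight of this example. Put $\phi_{-1}=\phi_{-2}=0$. We prove the estimates below by induction over the rounds, together with the bounds $\phi_t\le2\gamma$ and $\epsilon\le2\cdot4^{-L}$.

\emph{Coefficients.} The $2L$ metronome examples are misclassified in cyclic order, one per round. The current one has weight $\frac12e^{-\phi_t}$ just after its round. Each of the next $2L-1$ rounds multiplies this weight by $1/(2(1-\epsilon))$. So the error and coefficient at step $t$ satisfy
\[
\log\epsilon\approx-2a+\phi_t-\phi_{t-2},\qquad\alpha\approx a+\tfrac12(\phi_{t-2}-\phi_t).
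\]
Let $o_i(0)$ be the starting offset of pair $i$, and set
\begin{equation}\label{eq:offset}
o_i(t)=o_i(0)+\frac12\sum_{s<t}\phi_s\big(\sigma_i(s+2)-\sigma_i(s)\big).
\end{equation}
Summation by parts gives
\[
v_i(t)\approx az_i(t)+o_i(t)-\tfrac12\big(\sigma_i(t)\phi_{t-2}+\sigma_i(t+1)\phi_{t-1}\big).
\]
For the metronome, $o_0\approx0$ and $\sigma_0z_0=-\frac12$. Therefore the weight of $(i,\xi)$, relative to the current metronome example, is
\begin{equation}\label{eq:relative}
\kappa_i\exp\big(a(\xi z_i(t)-z_i^*)+\xi o_i(t)+E\big)\qquad(i\ne0).
\end{equation}
Here $E=O(\gamma)$, and $E\approx0$ when $\xi=\sigma_i(t)=-\sigma_i(t+1)$.

\emph{Pulses.} We check below that clock and source offsets stay in $[-1,1]$, and that target offsets stay in $[-b,b]$. A clock pair or source register has $\sigma_iz_i\le z_i^*-1$ except when it is read. A target register has $\sigma_iz_i\le z_i^*-2b+2$. So a pair that is not being read contributes relative error $O(2^{-L})$. It follows that $\phi_t=O(n2^{-L})$ when nothing is read. When pair $i$ is read,
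\begin{equation}\label{eq:pulse}
\phi_t\approx\log\big(1+\kappa_ie^{\sigma_i(t)o_i(t)}\big).
\end{equation}

\emph{Registers.} Every register has $\sigma_i(s+2)=\sigma_i(s)$ at each clock read $s$. Thus clock pulses do not enter its offset. For source register $i$, equation \eqref{eq:offset} gives
\[
o_i(t_i)\approx X(y)_i+\phi_{t_i-2}-\phi_{t_i-1},\qquad
o_i(T)\approx o_i(t_i)-\phi_{t_i}+\phi_{t_i+1}.
\]
Without the negligible terms, the recursion \eqref{eq:pulse} has the solution $\phi_{t_i}=y_{t_i}$. Its Lipschitz constant in the two earlier pulses is $O(\kappa)$, so those terms are not amplified. Hence $\phi_{t_i}\approx y_{t_i}$ and $o_i(T)\approx X'(y)_i$, and $|o_i|\le1$ throughout.

For target register $i$, equation \eqref{eq:offset} gives $|o_i|\le1+O(\kappa b)\le b$ throughout, and $o_i\approx x_i+(Gy)_i$ in the fold. Its final height is $\frac12-2k_i$, which gives the stated new offset.

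\emph{Clock.} A burst moves each clock offset by $O(\kappa\ell^2)=o(\gamma)$. Within a service it moves by $O(\ell\gamma)$. Consequently, if a pair has offset $o$ at the start of the service, its read with sign $\xi$ has pulse $\gamma e^{\xi o}+O(\ell\gamma^2)$.

In \eqref{eq:offset} this pulse has coefficient $-\xi$ for the pair being read. For every other clock pair, two mirrored reads have opposite coefficients. Since $\ell^2\gamma^2=o(\gamma)$, a burst and its service change a clock offset $o$ by $-4\gamma\sinh o$, up to a term of smaller order than $\gamma$. They therefore map $[-0.1,0.1]$ into $[-0.1+\gamma/4,\,0.1-\gamma/4]$. At intermediate times, $|o_i|\le0.1+O(\ell\gamma)$.

This closes the induction. The last two pulses in each lane are $O(n2^{-L})$, so the final metronome deviations are also $O(n2^{-L})$. Hence the new $u$ is admissible.

\emph{Optimality.} The scheduled hypothesis has error $(1+o(1))4^{-L}$. There are three kinds of competitor.
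\begin{enumerate}
\item A hypothesis from another lane, or from a time of the other parity, errs on another metronome example. That example weighs at least $(2-o(1))4^{-L}$.
\item Consider a hypothesis from this lane at a different time $t'\in\Z/2T\Z$ of the same parity. Choose $j$ with $c_j(t'-1)\ne c_j(t-1)$. The three clock pairs with index $j$ and parity $t-1$ now have height $c_j(t-1)$. On at least two of them the competitor has this same sign. By \eqref{eq:relative}, its relative error is at least $1+2\gamma e^{-0.1-o(1)}$. The scheduled relative error is at most $1+\gamma e^{0.1+o(1)}$, which is smaller.
\item The remaining competitors differ only in free signs. In the fold,
\[
v_i\approx a(z_i+2k_i)+(x+Gy-2ak)_i,\qquad|z_i+2k_i|\ge\tfrac12.
\]
So $v_i$ has the sign of $z_i+2k_i$. The prescribed hypothesis therefore errs on the strictly lighter member of each free pair.\qedhere
\end{enumerate}
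\end{proof}

Let $\bar y=\kappa\mathbf1$, and define
\[
y^{(k)}=G^{-1}\big(X(\bar y)-X'(\bar y)+2ak\big),\qquad
\K=\{k\in\Z^N:\|y^{(k)}-\bar y\|_\infty\le\rho\}.
\]
Each $k\in\K$ has $2a\|k\|_\infty=O(\kappa b)$, and so is a symbol.

\begin{lemma}\label{lem:count}
We have $\log|\K|\ge N\big(\frac12\log b-O(\log\ell)\big)$.
\end{lemma}
\begin{proof}
Choose a random real vector $k$ so that $y^{(k)}$ is uniform on the cube of side $\rho$ centered at $\bar y$. The density of $k$ is at most $(2a/\rho)^N/|\det G|$. Round it to $\lfloor k+W\rfloor$, where $W$ is independent and uniform on $[0,1)^N$. Each integer vector is then obtained with probability at most the same bound.

Given $k$, the rounding errors are independent, centered and at most $1$ in absolute value. By \eqref{eq:G} and Hoeffding's inequality, a coordinate of $y^{(k)}$ moves by more than $\rho/2$ with probability at most $2\exp(-b/\ell^{O(1)})$. So the rounded vector lies in $\K$ with probability at least $\frac12$. This gives $|\K|\ge\frac12(\rho/2a)^N|\det G|$, and \eqref{eq:G} finishes the proof.
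\end{proof}

We now realize every sequence of symbols by an orbit. Solving for the expanding variables backward in time is the anti-integrable method of Aubry and Abramovici \cite{aubry}.

\begin{theorem}\label{thm:sharp}
For every large $n$ there is a training set of $n$ examples with a measure that is invariant for every tie-breaking rule, whose support contains no ties, and whose hypothesis sequence has entropy rate at least
\[
\tfrac12\log n-O(\log\log n).
\]
Hence the supremum of the entropies of invariant measures of Optimal AdaBoost, over all training sets of size $n$, is $(\frac12+o(1))\log n$.
\end{theorem}
\begin{proof}
In each lane fix an arbitrary sequence $(k^m)_{m\in\Z}$ in $\K$. Consider the sequences of admissible starts $(y^m,x^m,u^m)$, one for each stage $m$, that satisfy in each lane
\[
\|y^m-y^{(k^m)}\|_2\le\kappa/4,\qquad\|x^m-X'(\bar y)\|_2\le7\rho\sqrt N/\kappa.
\]
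They form a nonempty compact convex set in the product topology. The first condition implies $y^m\in\Omega$ and $\|y^m-\bar y\|_2\le2\rho\sqrt N$.

Run stage $m$ from its start, using the symbols $k^m$. Let $\hat x^{m+1}$ and $O^m$ be the resulting offsets of its source and target banks. Let $\hat u^{m+1}$ be the resulting clock and metronome data. Put
\[
\hat y^m=y^m+G^{-1}\big(X(y^{m+1})-O^m\big).
\]
This defines a continuous map on sequences. By Lemma~\ref{lem:stage} and the bounds on $X'$, the vectors $\hat u^{m+1}$ and $\hat x^{m+1}\approx X'(y^m)$ satisfy their constraints. Moreover,
\[
\hat y^m-y^{(k^m)}\approx G^{-1}\big(X(y^{m+1})-X(\bar y)-x^m+X'(\bar y)\big).
\]
Its norm is at most
\[
\frac{2\ell^2}{\sqrt b}\cdot\frac{14\rho\sqrt N}{\kappa}=28\ell^{-13/2}\le\kappa/4.
\]
So the map sends our set into itself, and the Schauder--Tychonoff theorem gives a fixed point.

At a fixed point, $O^m=X(y^{m+1})$ and each stage ends exactly at the start of the next. Since $\|O^m\|_\infty\le0.8$, Lemma~\ref{lem:stage} shows that this is an orbit of Optimal AdaBoost without ties.

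The pairs consisting of a symbol sequence and one of its fixed points form a compact space. This space is invariant under the shift by two stages and projects onto $(\K^L)^\Z$. Lift the uniform product measure to it, average the lift over these shifts, and take a weak limit. The result is an invariant measure under which the symbols are independent and uniform.

Now place the time origin uniformly among the $2LT$ rounds of a period. This gives a stationary run whose weights lie in a compact set without ties. The law of $w_0$ is therefore invariant for every tie-breaking rule. The hypotheses of a stage determine its symbols, through the final target heights. By Lemma~\ref{lem:count}, their entropy rate is at least
\[
\frac{L\log|\K|}{LT}\ge\tfrac12\log b-O(\log\ell)=\tfrac12\log n-O(\log\log n).
\]
For other values of $n$, take the largest $\ell$ that fits and split one example into identical copies. The matching upper bound is Corollary~\ref{cor:half}.
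\end{proof}

We turn to whether the limit of a run must be invariant. Consider six examples with the six error sets
\[
\{1,2\},\quad\{3,4\},\quad\{1,3\},\quad\{2,4\},\quad\{5\},\quad\{6\}.
\]
Four of these are disjoint, so weak learning holds. The class is symmetric under exchanging examples $2$ and $3$, and every update preserves $\omega=w_1w_4/(w_2w_3)$. Scale the weights so that $w_1+\dots+w_4=1$, and write
\[
p=w_1+w_2,\qquad q=w_1+w_3,\qquad s=w_5.
\]
Let $\beta=1.839286\ldots$ solve $\beta^3=\beta^2+\beta+1$. Put
\[
p_*=\frac1{1+\beta}=0.35220\ldots,\qquad s_*=\frac{\beta^2}{1+\beta}=1.19148\ldots,\qquad P=p_*-p.
\]

\begin{lemma}\label{lem:cone}
Suppose that $w_6=1+s$, that $0.13\le\omega\le0.135$, and that
\begin{equation}\label{eq:cone}
0<P\le0.025,\qquad|q-p_*|\le0.15P,\qquad|s-s_*|\le0.2P.
\end{equation}
Then the next four rounds choose $\{1,2\},\{3,4\},\{5\},\{6\}$ without ties. The new values satisfy $w_6'=1+s'$ and
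\[
\frac{p'-p_*}{P}\in[0.023,0.029],\qquad
\frac{s_*-s'}{P}\in[0.030,0.037],\qquad
\frac{q-q'}{P}\in[0.36,0.40].
\]
If $s\le s_*$, then $0.037$ may be replaced by $0.034$. After examples $2$ and $3$ are exchanged, \eqref{eq:cone} holds again with strict inequalities, and the new value of $P$ lies in $[0.21P,0.55P]$.
\end{lemma}
\begin{proof}
We have $p\in[0.327,0.353]$, $q\in[0.348,0.356]$ and $s\in[1.186,1.197]$. Up to normalization, a round scales its error set to the total weight of the other examples. The first two rounds give $\{1,2\}$ weight $2+2s-p$ and $\{3,4\}$ weight $3+4s-p$. With $B=5+6s-2p$, the four rounds give
\[
p'=\frac{2+2s-p}{B},\qquad s'=1+\frac{1+s}{B},\qquad w_6'=1+s'.
\]
This map fixes $(p_*,s_*)$. On the stated range $130.1\le B^2\le132.9$, so
\begin{align*}
-\partial_pp'&=\tfrac{1+2s}{B^2}\in[0.0253,0.0261],&
-\partial_sp'&=\tfrac{2-2p}{B^2}\in[0,0.0104],\\
\partial_ps'&=\tfrac{2+2s}{B^2}\in[0.0328,0.0338],&
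-\partial_ss'&=\tfrac{1+2p}{B^2}\in[0,0.0132].
\end{align*}
The mean value theorem gives the claims about $p'$ and $s'$.

The ratios $u=w_1/p$ and $v=w_3/(1-p)$ are unchanged by these rounds. They satisfy
\[
\frac u{1-u}=\omega\frac v{1-v},\qquad q=pu+(1-p)v.
\]
The expression for $q$ increases with $v$. It is below $0.344$ at $v=0.46$ and above $0.364$ at $v=0.5$. Thus $0.46<v<0.5$, which gives $u>0.099$ and $0.356\le v-u\le0.386$. The claim about $q'$ follows from $q-q'=(v-u)(p'-p)$.

The first choice is uniquely optimal because $p<q<\frac12$ and $s>1$. After it, examples $1$ and $2$ each weigh more than $0.099\cdot4$. Examples $3$ and $4$ each weigh less than $0.673\cdot0.54<0.37$. So $\{3,4\}$ is chosen next. Each of the four two-element sets then weighs more than $3$, so $\{5\}$ and $\{6\}$ follow.

Finally, the new $P$ is $p_*-q'\in[0.21P,0.55P]$. The inequalities $0.029<0.15\cdot0.21$ and $0.037<0.2\cdot0.21$ give \eqref{eq:cone}.
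\end{proof}

\begin{theorem}\label{thm:false}
Repeat the six examples $7,59,63,71,238,438$ times, respectively. From uniform weights, and from all nearby weights, Optimal AdaBoost never meets a tie. The empirical distribution of its weights converges to a measure that is invariant for no tie-breaking rule.
\end{theorem}
\begin{proof}
Copies of an example keep their relative weights, so we merge them. The uniform start has $p=0.33$, $q=0.35$, $s=1.19$, $w_6=1+s$ and $\omega=497/3717$. Hence Lemma~\ref{lem:cone} applies. A nearby start makes the same first four choices and then satisfies the hypotheses of the lemma.

Blocks of four rounds therefore begin alternately with $\{1,2\}$ and $\{1,3\}$, while $p,q\to p_*$ and $s\to s_*$. Since $\omega$ is constant, the weights at the start of a block converge to a vector $w^*$ with $w^*_2=w^*_3$. The weights after two and after three rounds of a block also have limits with this symmetry.

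The weights after one round alternate between neighborhoods of $U_{\{1,2\}}(w^*)$ and $U_{\{1,3\}}(w^*)$. These two points are distinct and not symmetric. So the limiting measure gives mass $\frac14$ to $w^*$ and $\frac18$ to each of them. A tie-breaking rule sends $w^*$ to one of the two, which then has mass at least $\frac14$ in the image measure.
\end{proof}

The run approaches a tie, and the side from which it approaches is lost in the limit. We now use this mechanism to store many bits. Kruglikov and Rypdal \cite{kruglikov} showed that discontinuities can similarly create entropy in a piecewise affine contraction.

\begin{theorem}\label{thm:linear}
For every $K\ge1$ there is a run of Optimal AdaBoost on $n=2K+6$ examples, from suitable positive weights, that never meets a tie and whose hypothesis sequence has limiting block frequencies with entropy rate $\frac{n-6}8\log2$. For large $n$, no invariant measure of any deterministic weak learner on these examples has those frequencies.
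\end{theorem}
\begin{proof}
First take the run of Theorem~\ref{thm:false} on the six merged examples. Let $P_m,q_m,s_m$ be its values at the start of block $m$, exchanging examples $2$ and $3$ after each block. For $m\ge1$, Lemma~\ref{lem:cone} gives $q_m>p_*$ and $s_m<s_*$. Hence
\[
P_{m+1}\le0.4P_m,\qquad
s_*-s_{m+1}\ge0.075P_{m+1},\qquad
s_*-s_{m+2}\le0.034P_{m+1}.
\]
Discard the first two blocks. Put $\psi(s)=\frac12\log\frac s{1+s}$ and $g_m=\psi(s_*)-\psi(s_m)$. On our range, $0.190\le\psi'\le0.193$, so
\begin{equation}\label{eq:g}
0.01P_m<g_m<0.04P_m,\qquad g_{m+1}<0.47g_m.
\end{equation}
The third and fourth rounds of a block multiply their error sets by $Bs'/s$ and $B(1+s')/(1+s)$. The difference of their coefficients is therefore $D_m=g_m-g_{m+1}$.

Now add $K$ pairs of examples. Replace the error set $\{5\}$ by all sets consisting of $5$ and one member of each pair, and do the same for $\{6\}$. Give pair $j$ the weights $\theta\sqrt{w_5w_6}\,e^{\pm x_j}$, where $\theta>0$ is small in terms of $K$. Every update preserves this form.

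Fix any sequence $\sigma^m\in\{\pm1\}^K$. In block $m$, prescribe that the third round errs on the members with signs $-\sigma^m$, and the fourth on the others. Then the block changes $x$ to $x-D_m\sigma^m$, where $D_m$ is again the difference of those two coefficients.

Given a sequence $y^m\in[-1,1]^K$, define a trial orbit as follows. Start the six old examples as before. Before block $m$, reset $x$ to $P_my^m$, and then apply the prescribed hypotheses. The formulas of Lemma~\ref{lem:cone} apply with $w_5$ and $w_6$ replaced by the totals of the third and fourth error sets.

Inductively, $D_m=O(P_m)$ and $P_{m+1}\ge0.2P_m$. So the next reset and change of signs alter these totals by $O(\theta P_{m+1})$. The formulas are smooth, and \eqref{eq:cone} and \eqref{eq:g} were reproduced with slack proportional to $P_m$. For small $\theta$ they therefore hold along every trial orbit, $P_m$ decays geometrically, and
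\[
D_m=g_m-g_{m+1}+O(\theta P_m).
\]
It follows that $D_m>\sum_{k>m}D_k>0$ and $\sum_{k\ge m}D_k\le P_m$.

Thus $\hat y^m=P_m^{-1}\sum_{k\ge m}D_k\sigma^k$ defines a continuous map of $([-1,1]^K)^{\mathbb N}$ into itself. At a fixed point,
\[
x^m=\sum_{k\ge m}D_k\sigma^k,\qquad x^{m+1}=x^m-D_m\sigma^m.
\]
The resets then do nothing, so the trial orbit is a true orbit. Also $x^m_j$ has sign $\sigma^m_j$, so the third round errs on the strictly lighter member of every pair. That round multiplies those members by more than $10$, so the fourth round also errs on the strictly lighter members. For small $\theta$ the other comparisons are those of Lemma~\ref{lem:cone}. The orbit is therefore optimal and has no ties.

Choose $(\sigma^m)$ so that all words occur with their uniform frequencies. The hypotheses then have entropy rate $\frac K4\log2$. For large $n$ this exceeds $\frac12\log n$, and Corollary~\ref{cor:half} gives the last claim.
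\end{proof}

\section{Discussion}

Snedeker used the Shannon entropy of the weights to locate the mean margin \cite{snedeker}. Theorem~\ref{thm:upper} gives the collision entropy of the same weights a dynamical meaning. When $\tau=0$, AdaBoost can be unpredictable only to the extent that it concentrates its weight. None of our proofs uses the convergence theorem stated in \cite{snedeker}. The argument given there shows that normalized margins change slowly, which does not by itself imply that they converge.

The results also explain the role of the no-ties condition in \cite{ortiz}. If near ties are rare, Proposition~\ref{prop:limit} gives invariant limits, and their entropy is at most $\frac12\log n$. Avoiding ties in every finite round is much weaker. It allows limits that no rule preserves, and entropy of order $n$, the largest order possible with $2^n$ dichotomies.

Our constructions have limitations. Theorem~\ref{thm:false} holds on an open set of starts containing the uniform one, but Theorems~\ref{thm:sharp} and~\ref{thm:linear} use specially chosen weights and exponentially many hypotheses. We have not shown that a measure of entropy close to $\frac12\log n$ can attract a set of starts of positive volume. Theorem~\ref{thm:sharp} shows that the factor $\frac12$ is best possible in front of $\log n$ and $\log d$. We do not know whether it is best possible in front of $H(\eta_0)$.

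\begin{thebibliography}{99}
\bibitem{aubry} S.~Aubry and G.~Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. \emph{Physica D} 43:199--219, 1990.
\bibitem{ortiz} J.~Belanich and L.~E. Ortiz. On the convergence properties of Optimal AdaBoost. arXiv:1212.1108, 2012, revised 2023.
\bibitem{ortizopen} J.~Belanich and L.~E. Ortiz. Some open problems in Optimal AdaBoost and decision stumps. arXiv:1505.06999, 2015.
\bibitem{breiman} L.~Breiman. Random forests. \emph{Machine Learning} 45:5--32, 2001.
\bibitem{freund} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences} 55:119--139, 1997.
\bibitem{kruglikov} B.~Kruglikov and M.~Rypdal. A piece-wise affine contracting map with positive entropy. \emph{Discrete and Continuous Dynamical Systems} 16:393--394, 2006.
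\bibitem{rudin} C.~Rudin, I.~Daubechies and R.~E. Schapire. The dynamics of AdaBoost: cyclic behavior and convergence of margins. \emph{Journal of Machine Learning Research} 5:1557--1595, 2004.
\bibitem{ruelle} D.~Ruelle. An inequality for the entropy of differentiable maps. \emph{Boletim da Sociedade Brasileira de Matem\'atica} 9:83--87, 1978.
\bibitem{snedeker} C.~Snedeker. Optimal AdaBoost converges. arXiv:2210.07808, 2022.
\bibitem{wang} E.~Y. Wang. Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample. arXiv:2604.07055, 2026.
\end{thebibliography}

\end{document}
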